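# Matrix–Vector Complexity of Nonsmooth, Nonconvex Minimization With Affine Equality Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the minimization of an $L$-Lipschitz function, neither smooth nor convex, subject to $Ax=b$, when $A$ is available only through matrix–vector products. Let $\kappa$ bound the condition number of $A$, and let $\Delta\ge L\delta$ bound the objective gap at a nearly feasible initial point. We give a randomized discrete-time network that finds a Goldstein $(\delta,\epsilon)$-KKT point with probability at least $2/3$. It uses $O(\kappa\Delta L^{1/2}\delta^{-1}\epsilon^{-3/2})$ products and $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ possibly stochastic gradients. Both bounds are independent of the dimension. Projecting every gradient would cost a number of products of order $\epsilon^{-3}$. We also prove a matching lower bound on the number of products, for small $\epsilon/L$ and for $\Delta/(L\delta)$ at most a fixed power of $L/\epsilon$. It holds for every randomized algorithm whose number of local queries to the objective is bounded independently of the dimension.**

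***Index Terms*—Affine equality constraints, Clarke stationary point, Goldstein subdifferential, lower complexity bound, matrix–vector product, nonsmooth nonconvex optimization.**

## I. Introduction

We consider the problem

$$\min\ f(x)\qquad\text{such that}\quad Ax=b \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is Lipschitz, $A\in\mathbb R^{r\times n}$, and $n$ and $r$ are large.

Bian and Chen [1] designed a smoothing neural network for (1) with additional convex inequalities. Its accumulation points are Clarke stationary. The network multiplies every gradient by the projector $P=I-A^T(AA^T)^{-1}A$, so it is limited to problems in which $P$ is affordable. At the end of [1, Sec. V], they pose the fast solution of large nonsmooth, nonconvex problems with affine equalities as an open problem. We treat the following quantitative form of their question: *how many multiplications by $A$ and $A^T$ are needed to reach approximate stationarity?*

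Without constraints, the accepted finite-time target is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein [3]. Randomized methods find one with about $\Delta L^2\delta^{-1}\epsilon^{-3}$ gradients in any dimension [4]–[7], and [6] gives a matching lower bound for stochastic gradients. Deterministic methods cannot be dimension free [8], and in fact need exponentially many queries [9], [10]. Constrained versions are studied in [11] and [12].

Running an unconstrained method on projected gradients, with an iterative solver for each projection, costs about $\kappa\Delta L^2\delta^{-1}\epsilon^{-3}$ products. The decentralized method of [13] likewise communicates at every gradient step. We know of no dimension-free bound on the number of products with a better dependence on $\epsilon$.

More is known under additional structure. For convex objectives, sliding methods separate the cost of subgradients from the cost of linear algebra [14], [15], and lower bounds are available [16]–[18]. For nonconvex objectives that are smooth, or smooth plus convex, see [19] and [20]. These analyses need the nonsmooth part to be convex.

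This paper makes two contributions. First, we give a network that keeps the unconstrained number of gradients and needs only

$$O\!\left(\frac{\kappa\,\Delta\,L^{1/2}}{\delta\,\epsilon^{3/2}}\right) \tag{2}$$

products. It stores a fixed number of vectors and never forms $P$. Second, we show that (2) is optimal up to a constant depending on $p$ when $\epsilon/L$ is small and $1\le\Delta/(L\delta)\le(L/\epsilon)^p$. The lower bound allows randomization and makes no linear span assumption. It also allows any number of exact queries to $f$ that does not grow with the dimension.

Section II defines the target and a polynomial penalty. Section III describes the network, Section IV states the bounds, and Section V gives examples. All proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,\delta)$ is a closed ball, $\partial f$ is the Clarke subdifferential [2], and $y_+=\max\{y,0\}$ componentwise.

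## II. Stationarity and Penalty Approximation

Let $\mathbb X=\{x: Ax=b\}$, and let $P$ be the orthogonal projector onto $\ker A$. The Goldstein subdifferential is

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y).$$

*Definition 1:* A point $x$ is a $(\delta,\epsilon)$-KKT point of (1) if

$$\operatorname{dist}(x,\mathbb X)\le\delta,\qquad \operatorname{dist}\big(0,\ \partial_\delta f(x)+\operatorname{range}A^T\big)\le\epsilon .$$

The second condition says that $\|P\xi\|\le\epsilon$ for some $\xi\in\partial_\delta f(x)$. Similar conditions for inequalities appear in [12]. By upper semicontinuity of $\partial f$, any limit $x^*$ of such points as $\delta,\epsilon\to0$ is feasible and satisfies $0\in\partial f(x^*)+\operatorname{range}A^T$. This is Clarke stationarity as defined in [1].

We use the following assumptions, in which $L$, $\kappa$, and $\Delta$ are known.

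(A1) $f$ is $L$-Lipschitz on $\mathbb R^n$, and $0<\epsilon\le L$.

(A2) $\mathbb X\neq\emptyset$, and the nonzero singular values of $A$ lie in $[1/\kappa,1]$, where $\kappa\ge3$.

(A3) A point $x_0$ is given with $\operatorname{dist}(x_0,\mathbb X)\le\delta$ and $f(x_0)-\inf_{\mathbb X}f\le\Delta$, where $\Delta\ge L\delta>0$.

A *product* is one evaluation of $x\mapsto Ax$ or $y\mapsto A^Ty$. A *gradient call* at $z$ returns a random vector $\xi$ such that, conditionally on the past, $\mathbb E\xi=\nabla f(z)$ and $\mathbb E\|\xi\|^2\le L^2$. This is required only for almost every $z$. Exact gradients are a special case.

The next result is Chebyshev preconditioning, as used in [17] and [18].

*Proposition 1:* Under (A2), for every $\rho>0$ there is a convex quadratic function $h$ with $\rho$-Lipschitz gradient such that $P\nabla h=0$ and

$$\frac\rho4\operatorname{dist}(x,\mathbb X)^2\le h(x)\le\frac\rho2\operatorname{dist}(x,\mathbb X)^2,\qquad \|\nabla h(x)\|\ge\frac\rho2\operatorname{dist}(x,\mathbb X). \tag{3}$$

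One evaluation of $\nabla h$ takes $4\lceil\kappa\rceil$ products.

## III. Proposed Network

The network is a damped second-order system with two clocks. The gradient of $f$ is sampled at every step. The constraint force $\nabla h$ is computed once and then held for a block of $S$ steps.

Put $\delta_1=\delta/100$ and $\epsilon_1=\epsilon/100$, and set

$$\rho=\frac{8L}{\delta},\qquad K=\Big\lceil\sqrt{8L/\epsilon}\,\Big\rceil,\qquad S=\Big\lceil\frac{L^2}{K\epsilon_1^2}\Big\rceil,\qquad \tau=KS,$$

$$m=\frac{\epsilon\tau^2}{\delta},\qquad \gamma=\frac{\epsilon\tau}{\delta},\qquad N=\tau\Big\lceil\frac{14\Delta}{\delta_1\epsilon_1}\Big\rceil .$$

Start from $x_0$ with $v_0=\xi_0=d_0=0$. At the beginning of block $k=1,\dots,N/S$, compute $\nabla h(y_k)$ at

$$y_k=x_{(k-1)S}+d_{k-1}.$$

Then, for $t=(k-1)S+1,\dots,kS$, perform the update

$$\begin{aligned}
m(v_t-v_{t-1})&=-\xi_{t-1}-\nabla h(y_k)-\gamma v_t-\rho\,(Sv_t-d_{k-1}),\\
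x_t&=x_{t-1}+v_t,\\
z_t&=x_{t-1}+\theta_tv_t+\zeta_t,
\end{aligned}\tag{4}$$

and obtain $\xi_t$ by a gradient call at $z_t$. Here $\theta_t$ is uniform on $[0,1]$, $\zeta_t$ is uniform on $B(0,\delta/2)$, and all these draws are independent. The first equation is solved for $v_t$ by a scalar division.

At the end of the block, set $d_k=x_{kS}-x_{(k-1)S}$. The output is $x_a$, where $a$ is drawn in advance, independently and uniformly from $\{1,\dots,N-\tau\}$.

Sampling at a random point of each step comes from [4] and [6], and momentum in this setting is analyzed in [7]. The extrapolated point $y_k$ is that of Nesterov [23]. Holding an expensive gradient fixed is the idea of sliding [14].

What allows these ideas to be combined without convexity is the last term in the first equation of (4). It strongly damps any deviation of the velocity from its mean over the previous block, which absorbs the energy error caused by holding $\nabla h$. Its sum over time telescopes, so it has little effect on the long averages of gradients that certify stationarity.

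## IV. Upper and Lower Bounds

*Theorem 1:* Under (A1)–(A3), the output of (4) is a $(\delta,\epsilon)$-KKT point with probability at least $2/3$. The network uses

$$O\!\left(\frac{\Delta L^2}{\delta\epsilon^3}\right)\ \text{gradient calls}\qquad\text{and}\qquad O\!\left(\frac{\kappa\Delta L^{1/2}}{\delta\epsilon^{3/2}}\right)\ \text{products},$$

with absolute constants.

*Remark 1:* The proof of Proposition 1 shows that the map $x\mapsto x-\nabla h(x)/\rho$ preserves the projection of $x$ onto $\mathbb X$ and at least halves $\operatorname{dist}(x,\mathbb X)$. Thus an arbitrary initial point can be brought within $\delta$ of $\mathbb X$ by logarithmically many evaluations of $\nabla h$. Applied to the output, the same iteration gives a $(2\delta,\epsilon)$-KKT point whose infeasibility decreases geometrically.

For the lower bound, we give the algorithm more information. A *local query* at $x$ returns data that depend only on the restriction of $f$ to arbitrarily small neighborhoods of $x$. Examples are $f(x)$, the exact gradient, and the whole set $\partial f(x)$. The algorithm may choose its queries, its products, and its output by any measurable randomized rule.

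*Theorem 2:* For every integer $p\ge1$ there is $c_p>0$ with the following property. Suppose that

$$\kappa\ge3,\qquad \epsilon\le c_pL,\qquad 1\le\frac{\Delta}{L\delta}\le\Big(\frac L\epsilon\Big)^p. \tag{5}$$

Let $N_f$ be any positive integer. Consider an algorithm that, in every dimension, makes at most $N_f$ local queries and fewer than

$$c_p\,\frac{\kappa\Delta L^{1/2}}{\delta\epsilon^{3/2}}$$

products. Then there is an instance satisfying (A1)–(A3) on which it returns a $(\delta,\epsilon)$-KKT point with probability at most $1/3$. In this instance $b=0$, $x_0=0$, and $A$ has full row rank. For fixed $p$, its dimension is polynomial in $N_f$, $\kappa$, and $L/\epsilon$.

*Remark 2:* The hard instance explains the exponent $3/2$. It has about $\Delta/(\delta\epsilon)$ gates that must be opened in order. To open a gate, the algorithm must carry a hidden vector through about $K\kappa$ constraints.

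Each gate leaves behind a constraint force of size $K\epsilon$. If this force were switched off at once, the tolerance $\delta$ in Definition 1 would create KKT points. We therefore let it fade over the next $K^2$ gates. These forces are orthogonal, so their total size is about $K^2\epsilon$. The Lipschitz bound then permits $K\approx\sqrt{L/\epsilon}$.

*Remark 3:* The ball in Definition 1 is a ball of $\mathbb R^n$, in agreement with the use of $\partial f$ in [1]. Goldstein stationarity of the restriction $f|_{\mathbb X}$ is a stronger requirement, and Theorem 1 does not assert it.

Convex inequalities can be added under the Slater and boundedness conditions of [1], provided their constants are known. Several inequalities reduce to one by taking their maximum.

*Corollary 1:* Assume (A1) and (A2). Let $g$ be convex and $L_g$-Lipschitz, with values and gradients available. Let $\hat x\in\mathbb X$ be given with $g(\hat x)\le-\beta_0<0$ and $\mathbb X\cap\{g\le0\}\subseteq B(\hat x,R_0)$. Suppose that $\epsilon<L$ and $8L_g\delta\le\beta_0$, and put

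$$\sigma=4LR_0/\beta_0,\qquad L'=L+\sigma L_g,\qquad \Delta'=LR_0+L'\delta .$$

Apply (4) to $f+\sigma g_+$ from $\hat x$, with $L'$ and $\Delta'$ in place of $L$ and $\Delta$. The cost is that of Theorem 1 with these constants. With probability at least $2/3$, the output $x$ satisfies $\operatorname{dist}(x,\mathbb X)\le\delta$, $g(x)\le L_g\delta$, and

$$\operatorname{dist}\big(0,\ \partial_\delta f(x)+\sigma\,\partial_\delta g_+(x)+\operatorname{range}A^T\big)\le\epsilon .$$

## V. Examples

The examples below specialize the theorems. We report no numerical experiments and have not optimized the constants.

*Example 1:* Let $L=\Delta=1$ and let $\delta=\epsilon$ be small. Table I compares the costs, omitting constants and, in the first row, logarithmic factors.

TABLE I

| Method | Gradient calls | Products |
|---|---|---|
| Projecting every gradient | $\epsilon^{-4}$ | $\kappa\epsilon^{-4}$ |
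| Network (4) | $\epsilon^{-4}$ | $\kappa\epsilon^{-5/2}$ |
| Lower bound (Theorem 2) | any dimension-free number | $\kappa\epsilon^{-5/2}$ |

*Example 2:* Suppose that $q$ agents on a connected graph hold $L$-Lipschitz functions $f_1,\dots,f_q$ and share a random seed. The function $f(x)=q^{-1}\sum_if_i(\sqrt q\,x_i)$ is $L$-Lipschitz. Consensus is the constraint $Ax=0$, where $A^TA$ is the scaled graph Laplacian. One multiplication by $A^TA$ is one round of communication between neighbors.

Let $\chi$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue. Under (A3), Theorem 1 gives a $(\delta,\epsilon)$-KKT point in $O(\sqrt\chi\,\Delta L^{1/2}\delta^{-1}\epsilon^{-3/2})$ rounds. The agents' subgradients may be taken at different points, so this guarantee is weaker than the stationarity of the average function studied in [13].

## VI. Conclusion

For Lipschitz objectives and in the range (5), the dimension-free matrix–vector complexity of finding a $(\delta,\epsilon)$-KKT point is $\Theta(\kappa\Delta L^{1/2}\delta^{-1}\epsilon^{-3/2})$, where the lower constant depends on $p$. One explicit network attains this rate with the same order of gradient calls as in the unconstrained case. We have not determined the complexity when $\Delta/(L\delta)$ is superpolynomial in $L/\epsilon$, nor for the stronger notion in Remark 3.

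## Appendix

*Proof of Proposition 1:* Let $\mathsf T$ be the Chebyshev polynomial of degree $j=\lceil\kappa\rceil$. The map $\lambda(s)=(1+\kappa^{-2}-2s)/(1-\kappa^{-2})$ sends $[\kappa^{-2},1]$ onto $[-1,1]$, and

$$\mathsf T(\lambda(0))\ge\frac12\Big(\frac{\kappa+1}{\kappa-1}\Big)^j\ge2 .$$

Hence $\phi(s)=1-\mathsf T(\lambda(s))^2/\mathsf T(\lambda(0))^2$ vanishes at $0$ and takes values in $[1/2,1]$ on $[\kappa^{-2},1]$. The matrix $Q=\phi(A^TA)$ therefore satisfies

$$\tfrac12(I-P)\preceq Q\preceq I-P .$$

Take any $c\in\mathbb X$ and put $h(x)=\frac\rho2\langle x-c,Q(x-c)\rangle$. The stated properties of $h$ follow from the bounds on $Q$. Finally, $\nabla h(x)=\rho\,\phi_1(A^TA)A^T(Ax-b)$, where $\phi_1(s)=\phi(s)/s$ is a polynomial of degree $2j-1$. ■

The proof of Theorem 1 rests on an energy estimate.

*Lemma 1:* The velocities in (4) satisfy $N^{-1}\,\mathbb E\sum_{t=1}^N\|v_t\|^2\le\delta_1^2/\tau^2$.

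*Proof:* Taking the inner product of the first equation of (4) with $v_t$ gives $\gamma\|v_t\|^2+I_t+I_t'=0$, where

$$I_t=m\langle v_t-v_{t-1},v_t\rangle+\langle\xi_{t-1},v_t\rangle,\qquad I_t'=\langle\nabla h(y_k)+\rho(Sv_t-d_{k-1}),v_t\rangle .$$

Completing the square in $v_t-v_{t-1}$ yields

$$I_t\ge\frac m2\big(\|v_t\|^2-\|v_{t-1}\|^2\big)+\langle\xi_{t-1},v_{t-1}\rangle-\frac{\|\xi_{t-1}\|^2}{2m}.$$

We also have $\frac m2\|v_N\|^2\ge\langle\xi_N,v_N\rangle-\|\xi_N\|^2/(2m)$. Therefore,

$$\sum_{t=1}^NI_t\ge\sum_{t=1}^N\Big(\langle\xi_t,v_t\rangle-\frac{\|\xi_t\|^2}{2m}\Big). \tag{6}$$

Over block $k$, we have $\sum v_t=d_k$ and $S\sum\|v_t\|^2\ge\|d_k\|^2$. The sum of $I_t'$ over this block is thus at least

$$\langle\nabla h(y_k),d_k\rangle+\frac\rho2\|d_k-d_{k-1}\|^2+\frac\rho2\big(\|d_k\|^2-\|d_{k-1}\|^2\big).$$

Since $x_{kS}-y_k=d_k-d_{k-1}$, smoothness and convexity of $h$ show that the first two terms add up to at least $h(x_{kS})-h(x_{(k-1)S})$. Summing over the blocks gives

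$$\sum_{t=1}^NI_t'\ge h(x_N)-h(x_0). \tag{7}$$

Let $\bar f(x)=\mathbb Ef(x+\zeta)$, with $\zeta$ uniform on $B(0,\delta/2)$. Then $|\bar f-f|\le L\delta/2$ and $\nabla\bar f(x)=\mathbb E\nabla f(x+\zeta)$. The vector $v_t$ is determined before $\theta_t$, $\zeta_t$, and $\xi_t$ are drawn, and $z_t$ has a density. Hence

$$\mathbb E\langle\xi_t,v_t\rangle=\mathbb E\big[\bar f(x_t)-\bar f(x_{t-1})\big].$$

By (3), $h(x_0)\le4L\delta$, and

$$f+h\ge\inf_{\mathbb X}f+\inf_{s\ge0}\big(\rho s^2/4-Ls\big)=\inf_{\mathbb X}f-L\delta/8 .$$

It follows that $(\bar f+h)(x_0)-\inf(\bar f+h)\le\Delta+6L\delta\le7\Delta$. Combining this with (6), (7), and $\tau\ge L^2/\epsilon_1^2$, we obtain

$$\frac1N\,\mathbb E\sum_{t=1}^N\|v_t\|^2\le\frac{7\Delta}{\gamma N}+\frac{L^2}{2m\gamma}\le\frac{\delta_1^2}{2\tau^2}+\frac{L^2\delta_1^2}{2\epsilon_1^2\tau^3}\le\frac{\delta_1^2}{\tau^2}.\qquad\blacksquare$$

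*Proof of Theorem 1:* For $t=(k-1)S+j$ with $1\le j\le S$, write $k(t)=k$ and define

$$\pi_t=mv_t+\rho\big[S(x_t-x_{(k-1)S})+(S-j)d_{k-1}\big].$$

The bracket equals $\sum_{s\le t}(Sv_s-d_{k(s)-1})$. Thus (4) becomes

$$\pi_t-\pi_{t-1}=-\xi_{t-1}-\nabla h(y_{k(t)})-\gamma v_t. \tag{8}$$

Let $b_t$ be the sum of $\|v_s\|$ over blocks $k(t)-1$ and $k(t)$, with block $0$ empty. Then

$$\|\pi_t\|\le m\|v_t\|+\rho Sb_t,\qquad \|y_{k(t)}-x_{t-1}\|\le b_t,\qquad \sum_tb_t\le2S\sum_t\|v_t\| .$$

The parameters satisfy $\rho S^2\le m$ and $N-\tau\ge N/2$. For $0\le j\le\tau$, Lemma 1 therefore gives

$$\mathbb E\|v_{a+j}\|\le\frac{2\delta_1}\tau,\qquad \mathbb E\,b_{a+j}\le4\delta_1,\qquad \mathbb E\|\pi_{a+j}\|\le\frac{6m\delta_1}{\tau}=6\epsilon_1\tau. \tag{9}$$

Define

$$\bar\xi=\frac1\tau\sum_{t=a}^{a+\tau-1}\nabla f(z_t),\qquad \bar y=\frac1\tau\sum_{t=a+1}^{a+\tau}y_{k(t)},\qquad \Xi=\sum_{t=a}^{a+\tau-1}\|v_t\|+\frac1\tau\sum_{t=a+1}^{a+\tau}b_t .$$

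The errors $\xi_t-\nabla f(z_t)$ are martingale differences with second moments at most $L^2$. Their average over $\tau$ steps has expected norm at most $L/\sqrt\tau\le\epsilon_1$. Average (8) over $t=a+1,\dots,a+\tau$, and use (9) and the fact that $\nabla h$ is affine. This gives

$$\mathbb E\|\bar\xi+\nabla h(\bar y)\|\le12\epsilon_1+2\epsilon_1+\epsilon_1=15\epsilon_1 .$$

By (9) again, $\mathbb E\,\Xi\le6\delta_1$. Markov's inequality shows that, with probability at least $1-0.15-0.12>2/3$,

$$\|\bar\xi+\nabla h(\bar y)\|\le\epsilon\qquad\text{and}\qquad\Xi\le\delta/2 .$$

On this event, all the points $z_t$ used in $\bar\xi$ lie in $B(x_a,\delta)$, so $\bar\xi\in\partial_\delta f(x_a)$. Since $P\nabla h=0$, we have $\|P\bar\xi\|\le\epsilon$. Moreover, $\|\nabla h(\bar y)\|\le2L$, so (3) gives $\operatorname{dist}(\bar y,\mathbb X)\le\delta/2$. As $\|\bar y-x_a\|\le\Xi$, we conclude that $\operatorname{dist}(x_a,\mathbb X)\le\delta$.

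The network makes $N$ gradient calls, and $\tau=O(L^2/\epsilon^2)$. It evaluates $\nabla h$ exactly $N/S=K\lceil14\Delta/(\delta_1\epsilon_1)\rceil$ times. Proposition 1 completes the count. ■

We now prepare the proof of Theorem 2. The notation of Section III is no longer in use. Chains with randomly hidden directions are a standard device [21], [22], as is the use of a path to delay information [17], [19]. Conditioning a random matrix on past products follows the approach of [24]. The fading gates and their coupling to the constraints are specific to the present problem.

Fix an integer $K\ge1$, and write $[y]_0^H=\min\{y_+,H\}$. For functions of $(s,t)\in\mathbb R^T\times\mathbb R^T$, put

$$\mathsf d_j=\frac{\partial}{\partial s_j}+\frac{\partial}{\partial t_j},\qquad \mathcal E=\langle s,\nabla_s\rangle+\langle t,\nabla_t\rangle .$$

Let $U=\{(s,t):\|s-t\|<5K\}$. We call $(s,t)$ *admissible* if $\|s-t\|\le4K$ and $s_j>-2$ for all $j$. An inequality holds *around* a point if it holds almost everywhere in the open ball of radius $1/2$ centered there.

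*Lemma 2:* Let $C=10\cdot50^p$. Let $T=n_1\cdots n_p$, where the factors are integers in $[1,K^4]$ and $n_1\ge K^2$. There is a Lipschitz function $\Gamma:\mathbb R^T\times\mathbb R^T\to[0,\infty)$ with the following properties.

1) $\Gamma\le CT$ on $U$.
2) Almost everywhere, $\|\nabla_s\Gamma\|\le CK$, $\|\nabla_t\Gamma\|\le CK^2$, and $|\mathcal E\Gamma|\le CKT$.
3) For every $j$, $\mathsf d_j\Gamma\ge0$ almost everywhere on $U$.
4) For each admissible point with $t_T\le5$, there is $j$ such that $\mathsf d_j\Gamma\ge1$ around that point.
5) If $t_j<1$ for all $j\ge i$, then $\Gamma(s,t)$ is unchanged when $t_j$ for $j\ge i$ and $s_j$ for $j>i$ are replaced by $0$.

*Proof:* We describe one chaining operation and apply it $p$ times.

*Chaining.* A *cell of size $a$* is a Lipschitz function $\beta:\mathbb R^a\times\mathbb R^a\to[0,H]$ that satisfies 3) and 5), and satisfies 4) with $t_a<2a$ in place of $t_T\le5$.

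Take $\nu$ copies $\beta_1,\dots,\beta_\nu$ of a cell on consecutive groups of variables, and let $\tau_k=t_{ka}/a$. Define

$$\psi(y)=[y-1]_0^5,\qquad \alpha(y)=\big([y-3]_0^1\big)^2 .$$

Almost everywhere, $0\le\alpha'\le2\psi'$ and $(\alpha')^2\le4\alpha$. Put $\alpha_0=1$ and $\alpha_k=\alpha(\tau_k)$. For constants $B,c\ge1$, set

$$E_k=\exp\Big(-\frac1B\sum_{l=k}^\nu\alpha_l\Big),\qquad w_k=\alpha_{k-1}E_k,$$

$$W=\sum_{k=1}^\nu w_k\beta_k,\qquad \Gamma=ca\sum_{k=1}^\nu\psi(\tau_k)+W .$$

Here $E_{\nu+1}=1$, and we put $\beta_{\nu+1}=0$. Since $E_k-E_{k-1}=E_k(1-e^{-\alpha_{k-1}/B})\ge w_k/(2B)$, we have

$$\sum_{l\le k}w_l^2\le\sum_{l\le k}w_l\le2BE_k\le2B,\qquad k\le\nu+1. \tag{10}$$

Consequently,

$$\frac{\partial W}{\partial\alpha_k}=E_{k+1}\beta_{k+1}-\frac1B\sum_{l\le k}w_l\beta_l\ge-\frac WB,\qquad \Big|\frac{\partial W}{\partial\alpha_k}\Big|\le2HE_{k+1}. \tag{11}$$

By (10), $\sum_k\alpha'(\tau_k)^2E_{k+1}^2\le4\sum_kw_{k+1}\le8B$. Also, $|y\psi'(y)|\le6$ and $|y\alpha'(y)|\le8$. These estimates give

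$$\begin{aligned}
\|\nabla_s\Gamma\|&\le\sqrt{2B}\,\|\nabla_s\beta\|_\infty,\\
\|\nabla_t\Gamma\|&\le c\sqrt\nu+6\sqrt B\,H/a+\sqrt{2B}\,\|\nabla_t\beta\|_\infty,\\
|\mathcal E\Gamma|&\le6ca\nu+16H\nu+2B\|\mathcal E\beta\|_\infty,
\end{aligned}\tag{12}$$

where $\|\cdot\|_\infty$ is the essential supremum of the Euclidean norm.

Suppose now that

$$W\le(c-1)aB/2\quad\text{on }U. \tag{13}$$

For an index $j$ in group $k$, (11) and (13) imply that, almost everywhere on $U$,

$$\mathsf d_j\Gamma\ge\mathbf 1_{\{j=ka\}}\,\psi'(\tau_k)+w_k\,\mathsf d_j\beta_k. \tag{14}$$

This proves 3).

For 4), consider an admissible point with $t_{\nu a}\le5$. The ball of radius $1/2$ about it lies in $U$. If some $\tau_k\in[2,5]$, then $\psi'(\tau_k)=1$ on the ball, and $j=ka$ works in (14).

Otherwise, each $\tau_k$ is below $2$ or above $5$, and $\tau_\nu<2$. Every $\alpha_k$ is then identically $0$ or $1$ on the ball. Let $k-1$ be the largest index with $\alpha_{k-1}=1$. Then $k\le\nu$, $\tau_k<2$ at the center, and $w_k=1$ on the ball. Property 4) of the cell $\beta_k$ and (14) give the claim.

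For 5), let $i$ lie in group $k$. Both before and after the replacement, $\psi(\tau_l)=\alpha_l=0$ for $l\ge k$, and $w_l=0$ for $l>k$. The earlier groups are untouched, and $\beta_k$ is unchanged by property 5) of the cell.

*First level.* Take

$$a=1,\quad \nu=n_1,\quad B=K^2,\quad c=41,\quad H=11K,\quad \beta(s,t)=\big[s+3-(t-3)_+\big]_0^{H}.$$

This function satisfies 3) and 5). Around an admissible point with $t<2$, we have $t<3$ and $0<s+3<11K$, so $\mathsf d_1\beta=1$. Thus $\beta$ is a cell.

Since $\beta\le6+|s-t|$, (10) gives $W\le12K^2+5\sqrt2K^2\le20K^2$ on $U$, which is (13). Hence $\Gamma\le205\nu+20K^2\le225\nu$ on $U$. The partial derivatives of $\beta$ are bounded by $1$, and $|\mathcal E\beta|\le11K$. Because $K^2\le\nu\le K^4$, (12) gives 2) with $C=500$.

*Higher levels.* Suppose that $\Gamma^\circ$ satisfies the lemma with length $a$ and constant $C\ge500$. Let $\nu\le K^4$ be the next factor, and take

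$$B=1,\quad c=4C+9,\quad H=(C+2)a,\quad \beta=\min\{\Gamma^\circ,Ca\}+[t_a-1]_0^{2a}.$$

The minimum equals $\Gamma^\circ$ on $U$, and $\beta$ inherits 3) and 5). For the cell version of 4), use property 4) of $\Gamma^\circ$ when $t_a\le5$. When $5<t_a<2a$, use the second summand with $j=a$.

By (10), $W\le2H$, which is (13). With $T=a\nu$, we get $\Gamma\le(22C+49)T$. Since $|\mathcal E\beta|\le CKa+3a$, the three bounds in (12) are at most

$$\sqrt2\,CK,\qquad(12C+23)K^2,\qquad(42C+92)KT .$$

So the lemma holds at the next level with constant $50C$. ■

*The hard instance.* Fix integers $\ell,d\ge1$, and let $T$, $C$, and $\Gamma$ be as in Lemma 2. The variable consists of vectors

$$x_{i,a,j}\in\mathbb R^d,\qquad 1\le i\le T,\quad 1\le a\le3K,\quad 1\le j\le3\ell .$$

We view it as $T$ lines, each made of $3K$ segments of $3\ell$ nodes. The constraints act inside the segments:

$$(Ax)_{i,a,j}=\tfrac12\big(x_{i,a,j+1}-O_{i,a,j}\,x_{i,a,j}\big),\qquad j<3\ell,\qquad b=0 .$$

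For $K<a\le2K$ and $\ell\le j<2\ell$, the $O_{i,a,j}$ are independent Haar orthogonal matrices. All the others equal $I$. Each line thus carries $J=K\ell$ random matrices.

Let $u_1,\dots,u_T$ be uniform unit vectors, independent of each other and of the matrices. Let $v_i$ be the image of $u_i$ under the random matrices of line $i$, applied in their order along the line. Define

$$x^{\rm in}_{i,a}=\ell^{-1/2}\sum_{j\le\ell}x_{i,a,j},\qquad x^{\rm out}_{i,a}=\ell^{-1/2}\sum_{j>2\ell}x_{i,a,j},\qquad (Dx)_{i,a}=x^{\rm in}_{i,a+1}-x^{\rm out}_{i,a}\quad(a<3K),$$

$$s_i(x)=K^{-1/2}\sum_{a\le K}\langle u_i,x^{\rm in}_{i,a}\rangle,\qquad t_i(x)=K^{-1/2}\sum_{a>2K}\langle v_i,x^{\rm out}_{i,a}\rangle .$$

The map $x\mapsto(s,t)$ has orthonormal rows, and $\|D\|\le\sqrt2$. With $L_1=32CK^2$ and $R=40(CKT+L_1)$, put

$$\begin{aligned}
f_0(x)&=-\Gamma(s,t)+\|(-\mathbf 1-s)_+\|+20CK^2\|Dx\|,\\
f_1(x)&=f_0(x)+\|x\|/8,\\
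f(x)&=\max\big\{f_1(x),\ f_1(0)+2L_1\|x\|-3L_1(R+1)\big\}.
\end{aligned}\tag{15}$$

The function $f_1$ is $L_1$-Lipschitz, so $f$ is $2L_1$-Lipschitz. It follows also that $f=f_1$ when $\|x\|<R+1$. When $\|x\|>3(R+1)$, $f$ equals the second entry of the maximum, which is not random.

*Lemma 3:* For every realization, $A$ has full row rank with singular values in $[1/(3\ell),1]$, and $f(0)-\inf_{\ker A}f\le CT$. Every $(1/12,1/12)$-KKT point $\bar x$ satisfies $\|\bar x\|\le R+1$ and $t_T(\bar x)\ge1$.

*Proof:* At each node, change coordinates by the product of the matrices that precede it on its line. This product is constant on the nodes that enter any one component of $Dx$. We may therefore assume that all $O_{i,a,j}=I$ and $v_i=u_i$. The singular values of $A$ are then $\sin(k\pi/(6\ell))$ for $1\le k<3\ell$, with multiplicity. This proves the first claim.

Let $x\in\ker A$, so that $x_{i,a,j}=\ell^{-1/2}y_{i,a}$ for some vectors $y_{i,a}$. Let $\bar y_i$ be the mean of $y_{i,a}$ over $a>2K$. Define $z\in\ker A$ by $z_{i,a,j}=\ell^{-1/2}(y_{i,a}-\bar y_i)$. The Cauchy–Schwarz inequality gives $\|y_{i,a}-\bar y_i\|\le\sqrt{3K}\,\|(Dx)_i\|$. Hence

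$$\begin{gathered}
Dz=Dx,\qquad t(z)=0,\qquad s(z)=s(x)-t(x),\\
\|s(z)\|\le2K\|Dx\|,\qquad \|z\|\le6K\|Dx\| .
\end{gathered}\tag{16}$$

By Lemma 2, at $x$ we have $\Gamma(s,t)\le\Gamma(t,t)+CK\|s-t\|\le CT+2CK^2\|Dx\|$. Thus $f\ge f_0\ge-CT$ on $\ker A$, while $f(0)\le0$. This bounds the gap.

We next prove the following claim. *If $x\in\ker A$ and either $\|x\|\ge R$ or $t_T(x)\le5$, then some unit vector $e\in\ker A$ satisfies $\langle\nabla f,e\rangle\le-1/10$ around $x$.*

Suppose first that $\|x\|\ge R$. The two norm terms in $f_0$ are nondecreasing along rays from the origin. By the bound on $\mathcal E\Gamma$, almost every $x'$ within $1/2$ of $x$ satisfies

$$\langle\nabla f_1(x'),x\rangle\ge\frac{\|x'\|}8-CKT-\frac{L_1}2\ge\frac{\|x\|}{10}.$$

The second entry of the maximum in (15) satisfies the same lower bound. We take $e=-x/\|x\|$.

Now let $\|x\|<R$ and $t_T(x)\le5$. Then $f=f_1$ around $x$, so it is enough to find a unit vector $e\in\ker A$ with $\langle\nabla f_0,e\rangle\le-1/4$ around $x$.

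Let $r_i$ equal $(K\ell)^{-1/2}u_i$ at every node of line $i$, and zero elsewhere. These vectors are orthogonal, have norm $3$, and lie in $\ker A\cap\ker D$. Motion along $r_i$ increases $s_i$ and $t_i$ at unit rate. We also use the fact that, if $y\ne0$ and $\|y'-y\|\le\|y\|/2$, the cosine of the angle between $y$ and $y'$ is at least $\sqrt3/2$.

*Case 1: $\|Dx\|\ge2$.* By (16), the derivative of $f_0$ along $-z$ is, around $x$, at most

$$(CK+1)\,2K\|Dx\|-10CK^2\|Dx\|\le-6CK^2\|Dx\|\le-\|z\| .$$

We take $e=-z/\|z\|$.

In the other two cases $\|Dx\|<2$. Then $\|s(x)-t(x)\|\le4K$ by (16), and the ball of radius $1/2$ about $x$ is mapped into $U$.

*Case 2: $\|Dx\|<2$ and $\|(-\mathbf 1-s(x))_+\|\ge1$.* Let $\omega\ge0$ be the unit vector in the direction of $(-\mathbf 1-s(x))_+$. Along $\sum_i\omega_ir_i$, the term $-\Gamma$ is nonincreasing by property 3). The second term of $f_0$ has derivative at most $-\sqrt3/2$ around $x$, and the third is constant. Since $\sqrt3/6>1/4$, we take $e=\frac13\sum_i\omega_ir_i$.

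*Case 3: $\|Dx\|<2$ and $\|(-\mathbf 1-s(x))_+\|<1$.* The point $(s(x),t(x))$ is admissible. Choose $j$ by property 4). The second term of $f_0$ is nonincreasing along $r_j$, so $e=r_j/3$ works. This proves the claim.

Finally, let $\bar x$ be a $(1/12,1/12)$-KKT point and put $x=P\bar x$. The ball $B(\bar x,1/12)$ lies within distance $1/6$ of $x$. If the claim applied to $x$, the gradient formula [2, Th. 2.5.1] would give $\langle\xi,e\rangle\le-1/10$ for all $\xi\in\partial_{1/12}f(\bar x)$. This contradicts $\|P\xi\|\le1/12$ for some such $\xi$. Thus $\|x\|<R$ and $t_T(x)>5$, and the lemma follows. ■

*Lemma 4:* Let $M=TJ$ and

$$d\ge M+108\,TJM^2(N_f+1)(R+1)^2 .$$

On the random instance above, an algorithm with at most $N_f$ local queries and fewer than $M$ products returns a $(1/12,1/12)$-KKT point with probability at most $1/3$.

*Proof:* We condition on the random seed, so the algorithm is deterministic. By padding, we may assume that it makes exactly $M-1$ products. A product applies each random matrix, or its transpose, to one vector. We reveal all these results to the algorithm. Put $\eta=1/(d-M)$.

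A query made after exactly $k$ products belongs to *phase* $\lfloor k/J\rfloor+1$. The output belongs to phase $T$. Let $f^{[i]}$ be obtained from (15) by replacing $t_l$ for $l\ge i$ and $s_l$ for $l>i$ by $0$. This function depends only on $u_1,\dots,u_i$ and $v_1,\dots,v_{i-1}$. We study the *modified run*, in which the queries of phase $i$ are answered using $f^{[i]}$.

Let $y\in\mathbb R^d$, with $\|y\|\le1$, be determined by the modified run at a given moment of phase $i$. We show that

$$\mathbb E\langle y,u_l\rangle^2\le\eta\quad(l>i),\qquad \mathbb E\langle y,v_l\rangle^2\le2JM\eta\quad(l\ge i). \tag{17}$$

For $l>i$, the vector $u_l$ is independent of the run so far and of all the matrices. Both expectations are then at most $1/d$. It remains to treat $v_i$.

Call the random matrices of line $i$, in order, $O_1,\dots,O_J$. Put $z_0=u_i$ and $z_e=O_ez_{e-1}$, so that $z_J=v_i$. For $0\le k<J$, let $\mathcal F_k$ be generated by $u_1,\dots,u_i$, the matrices of the other lines, and the results of the first $(i-1)J+k$ products. The queries made before the next product, and the argument of that product, are $\mathcal F_k$-measurable.

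Let $V_e^k$ be the span of the vectors to which $O_e$ has been applied and the vectors returned by $O_e^T$ in these products. Then $\dim V_e^k\le M$, and the restriction of $O_e$ to $V_e^k$ is known. Conditionally on $\mathcal F_k$, the matrices $O_e$ are independent, and each is uniform among the orthogonal matrices with that restriction. This follows by induction over the products from the invariance of Haar measure, because the query answers so far do not involve these matrices.

Write $\Pi_V$ for the projector onto a subspace $V$, and put

$$\mu_e^k=\mathbb E\|\Pi_{V_e^k}z_{e-1}\|^2 .$$

Given $\mathcal F_k$ and $z_{e-1}$, the vector $z_e$ is the sum of the fixed vector $O_e\Pi_{V_e^k}z_{e-1}$ and a vector uniform on a centered sphere of radius at most $1$ in $(O_eV_e^k)^\perp$. Therefore, every $\mathcal F_k$-measurable subspace $Y$ of dimension at most $M$ satisfies

$$\mathbb E\|\Pi_Yz_e\|^2\le\mu_e^k+M\eta. \tag{18}$$

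For the same reason, every $\mathcal F_k$-measurable vector $y'\perp O_eV_e^k$ of norm at most $1$ satisfies

$$\mathbb E\langle y',z_e\rangle^2\le\eta. \tag{19}$$

The vector $u_i$ is independent of the matrices and of the first $(i-1)J$ products. Thus $\mu_e^0\le M\eta$ for all $e$.

Each later product enlarges $V_e$ by at most one orthogonal unit vector. A product with $A$ adds a vector that is known beforehand. A product with $A^T$ adds a vector $O_e^Ty'$, with $y'$ as in (19) at that moment. Since $\langle O_e^Ty',z_{e-1}\rangle=\langle y',z_e\rangle$, the vectors of the second kind contribute at most $M\eta$ in total to $\mu_e^{k+1}$.

The vectors of the first kind, together with $V_e^0$, span an $\mathcal F_k$-measurable subspace. Applying (18) to this subspace and to $z_{e-1}$ gives

$$\mu_e^{k+1}\le\mu_{e-1}^k+2M\eta,\qquad e\ge2,\quad k+1<J .$$

Hence $\mu_J^k\le\mu_{J-k}^0+2kM\eta\le(2k+1)M\eta$ for $k<J$. One more use of (18) proves (17).

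Index each query, and the output, by the number of preceding products and by its position after the last of them. There are at most $M(N_f+1)$ such positions. Call a point $x$ of phase $i$ *bad* if $\|x\|\le3(R+1)$ and either $|s_l(x)|\ge1$ for some $l>i$, or $|t_l(x)|\ge1$ for some $l\ge i$.

Each $s_l(x)$ or $t_l(x)$ is the inner product of $u_l$ or $v_l$ with a vector that is determined by $x$ and has norm at most $\|x\|$. By (17) and Markov's inequality, the modified run contains a bad point with probability at most

$$M(N_f+1)\cdot2T\cdot9(R+1)^2\cdot2JM\eta\le1/3 .$$

If a point of phase $i$ is not bad, then $f$ and $f^{[i]}$ agree on a neighborhood of it. When $\|x\|\le3(R+1)$, this follows from property 5) of Lemma 2 and from $(-1-s_l)_+=0$ for $l>i$. When $\|x\|>3(R+1)$, both functions equal the second entry of the maximum in (15).

So, if the modified run contains no bad point, it coincides with the true run. Its output $\bar x$ then satisfies $\|\bar x\|>3(R+1)$ or $t_T(\bar x)<1$. By Lemma 3, $\bar x$ is not a $(1/12,1/12)$-KKT point. ■

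*Proof of Theorem 2:* Let $C=10\cdot50^p$ and suppose that $\epsilon\le L/(768C)$. Put

$$K=\Big\lfloor\sqrt{\frac{L}{768\,C\epsilon}}\Big\rfloor,\qquad \ell=\lfloor\kappa/3\rfloor,\qquad T_0=\frac{\Delta}{768\,C\delta\epsilon}.$$

By (5),

$$K^2\le T_0\le(L/\epsilon)^{p+1}\le(3072\,C)^{p+1}K^{4p}.$$

Let $T_1=\min\{T_0,K^{4p}\}$. There is $T\in[T_1/2,T_1]$ of the form required in Lemma 2. To obtain it, take as many factors equal to $K^4$ as possible, round the next factor down, and set the remaining factors to $1$.

Take $d$ to be the least integer allowed by Lemma 4, and replace $f$ by

$$F(x)=144\,\delta\epsilon\,f\big(x/(12\delta)\big).$$

By (15) and Lemma 3, $F$ has Lipschitz constant at most $768\,C\epsilon K^2\le L$ and gap at most $144\,C\delta\epsilon T\le\Delta$. The matrix $A$ satisfies (A2).

A point $x$ is a $(\delta,\epsilon)$-KKT point for $F$ exactly when $x/(12\delta)$ is a $(1/12,1/12)$-KKT point for $f$. By Lemma 4, an algorithm with fewer than $TK\ell$ products succeeds with probability at most $1/3$ on the random instance. The same then holds for at least one realization. For a sufficiently small $c_p$,

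$$TK\ell\ge c_p\,\frac{\kappa\Delta L^{1/2}}{\delta\epsilon^{3/2}}.$$

The dimension is $9TK\ell d$, which is polynomial in $N_f$, $\kappa$, and $L/\epsilon$ for fixed $p$. ■

*Proof of Corollary 1:* Put $\Phi=f+\sigma g_+$. Suppose that $x^\circ\in\mathbb X$ and $g(x^\circ)>0$. The segment from $\hat x$ to $x^\circ$ contains a point $x'$ with $g(x')=0$, and $\|x'-\hat x\|\le R_0$. Convexity gives

$$g(x^\circ)\ge\frac{\beta_0}{R_0}\|x^\circ-x'\|,\qquad g(x^\circ)-g(\hat x)\ge\frac{\beta_0}{R_0}\|x^\circ-\hat x\|. \tag{20}$$

The first inequality implies $\Phi(x^\circ)\ge f(x')$. Hence $\Phi(\hat x)-\inf_{\mathbb X}\Phi\le LR_0$, and Theorem 1 applies to $\Phi$.

Let $x$ be a $(\delta,\epsilon)$-KKT point for $\Phi$. The sum rule [2, Prop. 2.3.3] gives the stated stationarity condition. Suppose that $g(x)>L_g\delta$. Then $g>0$ on $B(x,\delta)$, and this ball contains the projection $x^\circ$ of $x$ onto $\mathbb X$. For $y\in B(x,\delta)$ and $\zeta\in\partial g(y)$, convexity, $8L_g\delta\le\beta_0$, and (20) give

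$$\langle\zeta,x^\circ-\hat x\rangle\ge g(x^\circ)-g(\hat x)-4L_g\delta\ge\frac{\beta_0}{2R_0}\|x^\circ-\hat x\| .$$

Since $x^\circ-\hat x\in\ker A$, every $\xi\in\partial_\delta\Phi(x)$ satisfies $\|P\xi\|\ge\sigma\beta_0/(2R_0)-L=L>\epsilon$. This is a contradiction, so $g(x)\le L_g\delta$. ■
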